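# Index Rules for One Player and for Two: A Characterization and an Explicit Game Value

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider a stopping game in which the player on turn either stops or chooses one of finitely many moves of a controlled Markov chain, with a reward depending only on the move. In the discounted case we give a necessary and sufficient condition for an index rule to be optimal for all bounded rewards, and under it we express the value by potential operators. If no move can be made twice, the one-player problem has this property for all discount factors exactly when the two-player zero-sum game has it. If, in addition, moves take unit time and an available move is never lost, the property at a single discount factor forces the system to be a branching bandit.

**Keywords**—Dynkin's game, Gittins index, Branching bandit, Matroid, Markov potential theory.

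## 1. INTRODUCTION AND SUMMARY

Let $P$ be the transition matrix of a Markov chain on a countable set, and let $\varphi\le\psi$ be bounded functions. With a discount factor $\alpha$, the value of Dynkin's stopping game [1] solves

$$V=\max\{\varphi,\min\{\psi,\alpha PV\}\}. \tag{1.1}$$

Yasuda [2] studies the undiscounted game. He writes its value by a potential operator when the stopping regions of a look-ahead rule are closed. For finite chains, see also the recent algorithm of Le [3]. In these works a player decides when to stop, but has no say in how the process continues.

Suppose now that a finite set $A(s)$ of moves is available at each position $s$. A move $a$ earns $r(a)$, takes a random integer time $\ell$, and leads to a random position $s'$. Stopping earns $m$. The optimality equation is

$$v(s)=\max\Big\{m,\ \max_{a\in A(s)}\big[r(a)+Q_av(s)\big]\Big\},\qquad Q_av(s)=\mathbf E\big[z^{\ell}v(s')\big]. \tag{1.2}$$

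For $z>0$ this is a problem for one player with discount factor $z$. For $z<0$ it is a zero-sum game in which the turn changes with each unit of time. Section 6 shows that it contains (1.1).

The counterpart of a fixed stopping region is an *index rule*. Each move has a number which does not depend on the position or on $m$. One makes an available move with the largest number, and stops when none exceeds $m$.

For one player, such rules are optimal for independent arms [4,5], branching bandits [6], matroids [7], and costly inspection problems [8,9]. The conservation laws of Bertsimas and Niño-Mora [10] are a general sufficient condition. Examples showing that particular hypotheses cannot be dropped are collected in [11, Chapter 3]. For two players, Brânzei and Peres [12] study a different bandit game, with simultaneous moves and private observations. Alternating play on deterministic stacks is solved in [13,14].

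Our aim is to determine which systems have an optimal index rule for every reward, and to show that competition does not change the answer. To *clear* a set $C$ of moves is to make moves of $C$, in any order, until none is available. Consider two conditions, required for every finite $C$.

**(I)** From each position, the law of the time needed to clear $C$ does not depend on the order.

**(II)** Let $a\notin C$ be made at a position where no move of $C$ is available, and let $C$ then be cleared. The law of the total time depends only on $a$ and $C$.

The main result, Theorem 4.2, concerns systems in which moves take positive time and no move can be made twice. For these, the following statements are equivalent.

- The one-player problem has an optimal index rule for all bounded rewards and all discount factors.
- The two-player game has an optimal index rule for all bounded rewards and all discount factors.
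- Conditions (I) and (II) hold.

No independence between moves is assumed. A move may release, destroy, or give information about other moves.

Section 2 obtains the explicit value under a condition of conservation type. Its method is borrowed: we combine Whittle's integral [5] with the algorithm of Klimov [15], in the manner of [10], and check that the signs cause no harm. Section 3 proves that the condition is necessary in the discounted case. Section 4 proves the equivalence above, and shows that it can fail if moves may be repeated. Section 5 gives a converse to the theorems of Gittins and Weiss. We have not found the necessity, the equivalence, or this converse in the literature. Section 6 applies the formula to three games. Unlike those of [2], our infinite-horizon results are discounted.

## 2. THE GAME VALUE UNDER THE INDEX RULE

A *system* consists of a countable set $S$ of positions, a countable set $E$ of moves, finite sets $A(s)\subset E$, and a law of $(s',\ell)$ for each $s\in S$ and $a\in A(s)$. The duration $\ell$ is a nonnegative integer. Each move is available at some position. The system is *simple* if a move, once made, never becomes available again. The reward $r$ is a bounded function on $E$.

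Let $z\in[-1,1]$ and $\beta=|z|$. A clock starts at $0$ and advances by the duration of each move. If $z=\beta$, one player makes all decisions. If $z=-\beta$, Player I decides at even times and Player II at odd times, and each receipt is paid by the opponent. The player who decides has the *options* of stopping or of making a move in $A(s)$. Everything is observed, and receipts at time $t$ have weight $\beta^t$.

**ASSUMPTION 2.1.** *One of the following holds.*

(D) *$\beta<1$, and all durations are at least $1$.*

(F) *$E$ is finite and the system is simple.*

Under (D), the right side of (1.2) is a contraction. Under (F), a play has at most $|E|$ moves. In both cases (1.2) has a unique bounded solution $v^m$, which is the value for the player on turn. Always choosing an option that attains the maximum is an optimal strategy for either player, by the usual verification argument [16]. Such options will be called *optimal*.

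Give the option of stopping the index $m$. A function $\gamma:E\to[-\infty,\infty)$ is an *index function* for $r$ if, for every $m$ and $s$, every option of largest index is optimal. The system is *indexable at $z$* if every bounded $r$ has an index function.

A position is *$C$-free* if $A(s)\cap C=\emptyset$. Write $B_C$ for the set of these positions and $\tau_C$ for the time taken to clear $C$. The order of clearing may depend on the history. Under (D) we put $z^\infty=0$.

**ASSUMPTION 2.2.** *The following hold for every finite $C\subset E$.*

(1) *There is a bounded function $h_C$, equal to $1$ on $B_C$, such that*

$$h_C(s)=Q_ah_C(s),\qquad a\in C\cap A(s). \tag{2.1}$$

(2) *For each $a\notin C$ there is a number $w_C(a)\in[0,2]$ such that*

$$h_C(s)-Q_ah_C(s)\le w_C(a)\quad\text{whenever }a\in A(s), \tag{2.2}$$

*with equality if $s\in B_C$.*

Fix an enumeration of $E$. Let $Q_C$ vanish on $B_C$, and elsewhere act as $Q_a$ for the first move $a$ in $C\cap A(s)$. Its potential operator is $\mathbb N_C=\sum_{k\ge0}Q_C^k$.

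**LEMMA 2.1.** *Assumption 2.2(1) holds for $C$ if and only if, for each $s$, the expectation $E^s[z^{\tau_C}]$ does not depend on the order. In that case*

$$h_C(s)=E^s[z^{\tau_C}]=\mathbb N_C\mathbf 1_{B_C}(s),\qquad |h_C|\le1. \tag{2.3}$$

PROOF. Iterating (2.1) along any order gives the first equality, by bounded convergence. Conversely, if the expectation does not depend on the order, conditioning on the first move gives (2.1). The potential is this expectation for one particular order, split according to the number of moves. ∎

For infinite $C$ we define $h_C$ by the potential in (2.3). Note that $h_\emptyset=1$ and $w_\emptyset(a)=1-Q_a1$.

Under (D) we always take $w_C(a)\ge1-\beta$. This is automatic if some $C$-free position offers $a$. If none does, we may take $w_C(a)=2$.

Suppose first that $E$ is finite. Put $C_0=\emptyset$, $r_0=r$ and $\gamma_0=\infty$, and write $w_j=w_{C_j}$. Define successively

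$$\gamma_{j+1}=\max\Big\{\frac{r_j(a)}{w_j(a)};\ a\notin C_j,\ w_j(a)>0\Big\}. \tag{2.4}$$

Choose a maximizer, give it the index $\gamma_{j+1}$, and add it to $C_j$ to form $C_{j+1}$. Then put

$$r_{j+1}(a)=r_j(a)+\gamma_{j+1}\big(w_{j+1}(a)-w_j(a)\big),\qquad a\notin C_{j+1}. \tag{2.5}$$

When the set in (2.4) is empty, put $\gamma_{j+1}=-\infty$, give this index to any remaining moves, and end the construction. Under (D), every move receives a finite index. Denote the index of $a$ by $\gamma(a)$, and let

$$C(\eta)=\{a;\ \gamma(a)>\eta\},\qquad g(s)=\max_{a\in A(s)}\gamma(a),$$

with $\max\emptyset=-\infty$.

**LEMMA 2.2.** *Suppose that $r(a)\le0$ whenever $w_\emptyset(a)=0$. Then $\gamma_1\ge\gamma_2\ge\cdots$. For each move $a$ there is a continuous piecewise linear function $\Phi_a\le0$, defined for real $\eta\ge\gamma(a)$, such that*

(1) *$\Phi_a(\eta)=r(a)-\eta\,w_\emptyset(a)$ for $\eta\ge\gamma_1$;*

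(2) *$\Phi_a'(\eta)=-w_{C(\eta)}(a)$, except at the points $\gamma_j$;*

(3) *$\Phi_a(\gamma(a))=0$ if $\gamma(a)$ is finite.*

PROOF. We show by induction that

$$r_j(a)-\eta\,w_j(a)\le0,\qquad a\notin C_j,\quad \eta\ge\gamma_{j+1}. \tag{2.6}$$

For $j=0$ this follows from (2.4) and the hypothesis. If it holds for $j$ and $\gamma_{j+1}$ is finite, then (2.5) gives

$$r_{j+1}(a)-\gamma_{j+1}w_{j+1}(a)=r_j(a)-\gamma_{j+1}w_j(a)\le0. \tag{2.7}$$

Hence $\gamma_{j+2}\le\gamma_{j+1}$, and $r_{j+1}(a)\le0$ whenever $w_{j+1}(a)=0$. Together with (2.4), this proves (2.6) for $j+1$.

For $a\notin C_j$ and $\gamma_{j+1}\le\eta\le\gamma_j$, let $\Phi_a(\eta)$ be the left side of (2.6). The pieces join by (2.7). Since $C(\eta)=C_j$ inside this interval, the stated properties follow. ∎

**THEOREM 2.3.** *Let $E$ be finite and let Assumptions 2.1 and 2.2 hold. Suppose that $r(a)\le0$ whenever $w_\emptyset(a)=0$, a requirement which is vacuous under (D). Then $\gamma$ is an index function, and*

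$$v^m(s)=m+\int_m^\infty\big(1-\mathbb N_{C(\eta)}\mathbf 1_{B_{C(\eta)}}(s)\big)\,d\eta. \tag{2.8}$$

PROOF. Let $u^m(s)$ be the right side. The integrand lies in $[0,2]$ and vanishes for $\eta\ge g(s)$. Therefore

$$0\le u^m(s)-m\le2\,(g(s)-m)^+. \tag{2.9}$$

Fix $a\in A(s)$ and put

$$\Delta(m)=u^m(s)-r(a)-Q_au^m(s).$$

This function is continuous and piecewise linear, with derivative

$$\Delta'(m)=h_{C(m)}(s)-Q_ah_{C(m)}(s).$$

For $m\ge\gamma_1$ we have $u^m\equiv m$, so $\Delta=-\Phi_a$ there.

For $m>\gamma(a)$, (2.2) gives $(\Delta+\Phi_a)'\le0$, with equality when $m>g(s)$. Integrating down from large $m$, we obtain

$$\Delta(m)\ge-\Phi_a(m)\ge0\quad\text{for }m\ge\gamma(a),\qquad \Delta(m)=-\Phi_a(m)\quad\text{for }m\ge g(s). \tag{2.10}$$

For $m<\gamma(a)$, (2.1) gives $\Delta'=0$. Thus $\Delta\ge0$ everywhere. If $m\le\gamma(a)=g(s)$, then

$$\Delta(m)=\Delta(\gamma(a))=-\Phi_a(\gamma(a))=0.$$

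Combined with (2.9), this shows that no option yields more than $u^m(s)$, and that each option of largest index yields exactly $u^m(s)$. Hence $u^m$ solves (1.2). ∎

Both $\Delta$ and $\Phi_a$ have slopes of absolute value at most $2$. When $\gamma(a)$ is finite, the proof therefore also gives

$$0\le\Delta(m)\le4\big(\max\{m,g(s)\}-\gamma(a)\big). \tag{2.11}$$

**THEOREM 2.4.** *Let $E$ be countable. Under (D) and Assumption 2.2, the system is indexable at $z$. For each bounded $r$ there is an index function for which (2.8) holds.*

PROOF. Take finite sets $E_n\uparrow E$, and allow only the moves of $E_n$. Assumption 2.2 is inherited, so Theorem 2.3 gives indices $\gamma^{(n)}$ and values $v_n^m$. The indices are at most $\|r\|/(1-\beta)$. Along a subsequence, $\gamma^{(n)}$ converges pointwise to some $\gamma:E\to[-\infty,\infty)$.

For fixed $m$, the functions $v_n^m$ are uniformly bounded and converge pointwise to $v^m$. Indeed, start from zero and iterate the right side of (1.2) $k$ times. These iterates converge as $n\to\infty$, by dominated convergence and the finiteness of $A(s)$. Their distance from the values is $O(\beta^k)$, uniformly in $n$. Passing to the limit in (2.9) and (2.11) shows that $\gamma$ is an index function.

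Let $\eta$ lie outside the countable set $\gamma(E)$. The indicators of $\{a\in E_n;\gamma^{(n)}(a)>\eta\}$ converge pointwise to that of $C(\eta)$. Each term of the corresponding potential series then converges, and the $k$th term is bounded by $\beta^k$. Dominated convergence in $\eta$ gives (2.8). ∎

**COROLLARY 2.5.** *Let $E$ be finite, and assume (D) and Assumption 2.2. The same indices give optimal moves in the variant where stopping is forbidden and play ends, without payment, when no move is available.*

PROOF. Take $m<\min_a\gamma(a)$ and put $u=v^m-mh_E$. Then $u(s)=0$ if $A(s)$ is empty. Otherwise (2.1) gives $u(s)=\max_a[r(a)+Q_au(s)]$, and each move of largest index attains the maximum. ∎

## 3. NECESSITY OF THE CONDITION

We now recover Assumption 2.2 by testing an index rule on suitably chosen rewards.

**THEOREM 3.1.** *Under (D), the system is indexable at $z$ if and only if Assumption 2.2 holds.*

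PROOF. Sufficiency is Theorem 2.4. Suppose that the system is indexable.

We begin with a way to exclude moves. Fix a finite set $D\subset E$ and $M>0$. Take $r\le(1-\beta)M$ on $D$ and $r=-2M$ outside $D$. For $|m|\le M$, the right side of (1.2) preserves the set of functions bounded by $M$, so $|v^m|\le M$. A move outside $D$ then yields at most $-2M+\beta M<m$. It is never optimal, and hence never an option of largest index. For these $m$ we may disregard all such moves.

(1) Let $C$ be finite and nonempty. Take $D=C$, $M=1$, and $r=0$ on $C$. Let $h_C$ be the negative of the value for $m=-1$. Then $|h_C|\le1$, and $h_C=1$ on $B_C$.

Fix $a\in C$ and raise $r(a)$ to $\varepsilon\in(0,1-\beta)$. Let $\gamma$ be an index function for this reward, and put $\bar\gamma=\max_{b\in C}\gamma(b)$.

For $m=1$ the value is identically $1$ and no move is optimal, so $\bar\gamma<1$. For $m=0$ the value is not identically zero, because $r(a)>0$. Stopping therefore cannot have the largest index everywhere, so $\bar\gamma>0$.

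Now take $m=\bar\gamma$. Stopping is optimal everywhere, so the value is identically $\bar\gamma$. Any $b\in C$ with $\gamma(b)=\bar\gamma$ is optimal wherever it is available. Thus

$$r(b)=\bar\gamma\,(1-Q_b1)>0,$$

which forces $b=a$.

It follows that, for $m=-1$, the move $a$ is optimal wherever it is available. At these positions the value $u_\varepsilon$ satisfies $u_\varepsilon=\varepsilon+Q_au_\varepsilon$. By contraction, $\|u_\varepsilon+h_C\|\le\varepsilon/(1-\beta)$. Letting $\varepsilon\to0$ proves (2.1).

(2) Let $a\notin C$. If no $C$-free position offers $a$, take $w_C(a)=2$. Otherwise take

$$D=C\cup\{a\},\qquad M=\frac2{1-\beta},\qquad r=0\text{ on }C,\qquad r(a)=-1,$$

and let $\gamma$ be an index function for this reward.

For $m=0$ the value is zero and $a$ is not optimal. Looking at a $C$-free position which offers $a$, we see that $\gamma(a)<0$. Put

$$\mu=\min\{-\gamma(a),M\},\qquad m=-\mu.$$

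Since $\gamma(a)\le m$, every position has an option of largest index other than $a$. Hence $v^m$ solves (1.2) with only the moves of $C$ allowed. By (2.1) and $h_C\le1$, the solution of that equation is $-\mu h_C$. The inequality $v^m\ge-1+Q_av^m$ now reads

$$\mu\big(h_C(s)-Q_ah_C(s)\big)\le1\quad\text{whenever }a\in A(s). \tag{3.1}$$

At a $C$-free position the bracket is at least $1-\beta$. Thus $\mu<M$, and so $m=\gamma(a)$. Consequently $a$ is optimal at every $C$-free position which offers it, and equality holds there in (3.1). This proves (2.2) with $w_C(a)=1/\mu$, which is at most $2$. ∎

## 4. FROM ONE PLAYER TO TWO

The equalities in Assumption 2.2 are identities between power series in $z$, so they extend from positive to negative $z$. The obstacle is the inequality (2.2). For simple systems it follows from the equalities.

**LEMMA 4.1.** *Let the system be simple, and let Assumptions 2.1 and 2.2(1) hold. Fix a finite $C$ and $a\notin C$. Suppose that $w\in[0,2]$ satisfies $1-Q_ah_C(s)=w$ at every $C$-free position offering $a$. Then, whenever $a\in A(s)$,*

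$$h_C(s)-Q_ah_C(s)=w\,E^s\big[z^{\tau_C};\,a\in A(s^*)\big]\le w, \tag{4.1}$$

*where $s^*$ is the position reached by clearing $C$ in any order.*

PROOF. Put $D=C\cup\{a\}$. We compute $h_D(s)$ in two ways.

First make $a$. It never becomes available again, so clearing $D$ is then the same as clearing $C$. Thus

$$h_D(s)=Q_ah_D(s)=Q_ah_C(s). \tag{4.2}$$

Alternatively, first clear $C$, which takes at most $|C|$ moves. By (2.1) for $D$,

$$h_D(s)=E^s\big[z^{\tau_C}h_D(s^*)\big].$$

If $a\notin A(s^*)$, then $s^*$ is $D$-free and $h_D(s^*)=1$. If $a\in A(s^*)$, then (4.2) at $s^*$ gives $h_D(s^*)=1-w$. Therefore

$$h_D(s)=h_C(s)-w\,E^s\big[z^{\tau_C};\,a\in A(s^*)\big].$$

Comparison with (4.2) proves the equality in (4.1). The inequality follows from $|z|\le1$. ∎

**THEOREM 4.2.** *For a simple system whose durations are at least $1$, the following are equivalent.*

(a) *The one-player problem is indexable at every $z\in(0,1)$.*

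(b) *The two-player game is indexable at every $z\in(-1,0)$.*

(c) *The system is indexable at each point of some set having an accumulation point in $(-1,1)$.*

(d) *Conditions (I) and (II) hold.*

*In that case the value is given by (2.8) for every $z\in(-1,1)$.*

PROOF. Each of (a) and (b) implies (c).

Assume (c), and fix a finite $C$. By Theorem 3.1 and Lemma 2.1, the clearing times for two orders from the same position have generating functions which agree on the given set. They agree identically by the identity theorem, so (I) holds.

The function $z\mapsto Q_ah_C(s)$ is the generating function of the time needed to make $a$ and then clear $C$. For any two $C$-free positions offering $a$, Theorem 3.1 shows that these functions agree on the given set. This proves (II).

Assume (d), and fix $z\in(-1,1)$. Condition (I) and Lemma 2.1 give Assumption 2.2(1). Condition (II) gives the equality in Assumption 2.2(2), and Lemma 4.1 gives the inequality. Theorem 2.4 now proves (a), (b), and the formula. ∎

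The theorem transfers the existence of an index, but the index itself changes. Suppose that a move $a$ of reward $0$ releases a single move of reward $1$, both of unit duration. Then (2.4) and (2.5) give $\gamma(a)=z/(1-z^2)$. This is positive for one player and negative for two.

**EXAMPLE 4.3.** Simplicity cannot be omitted. Let $E=\{a,c\}$, with unit durations. At a position $(i,j)$ of nonnegative integers, $a$ leads to $(i-1,j+1)$ if $i>0$, and $c$ leads to $(i,j-1)$ if $j>0$. At one further position $s_0$, the move $a$ leads to $(2,0)$ and the move $c$ to $(0,4)$.

Assumption 2.2(1) holds, with the following functions.

| $C$ | $h_C(i,j)$ | $h_C(s_0)$ |
|---|---|---|
| $\{a\}$ | $z^i$ | $z^3$ |
| $\{c\}$ | $z^j$ | $z^5$ |
| $\{a,c\}$ | $z^{2i+j}$ | $z^5$ |

We must have $w_\emptyset=1-z$, $w_{\{a\}}(c)=1-z$, and $w_{\{c\}}(a)=1-z^2$. Assumption 2.2(2) then holds at every $(i,j)$. At $s_0$ it requires

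$$z^3-z\le1-z,\qquad z^5-z\le1-z^2.$$

Both hold for $0<z<1$, but the second fails for $z=-0.9$. By Theorem 3.1, the system is indexable for one player at every discount factor, and is not indexable for two players at discount factor $0.9$.

## 5. SYSTEMS WHICH ADMIT AN INDEX RULE

In a *branching bandit* [6], a position is a finite multiset of elements of $E$, and the available moves are the elements present. The move $a$ replaces one copy of $a$ by a random finite multiset $R$. The law of $(R,\ell)$ depends only on $a$.

**LEMMA 5.1.** *Under (D), a branching bandit satisfies Assumption 2.2.*

PROOF. Put $f_C(b)=1$ for $b\notin C$. For $b\in C$, put $f_C(b)=\mathbf E[z^T]$, where $T$ is the total duration of $b$ and of all descendants joined to it through members of $C$. Independence of the offspring gives

$$f_C(a)=\mathbf E\Big[z^\ell\prod_{b\in R}f_C(b)\Big],\qquad a\in C.$$

Hence $h_C(s)=\prod_{b\in s}f_C(b)$ satisfies (2.1). For $a\notin C$, set

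$$w_C(a)=1-\mathbf E\Big[z^\ell\prod_{b\in R}f_C(b)\Big]. \tag{5.1}$$

Then $h_C-Q_ah_C=w_C(a)\,h_C$ wherever $a$ is available, which gives (2.2). ∎

Call a system *persistent* if an available move stays available until it is made. Thus $A(s')\supset A(s)\setminus\{a\}$ after the move $a$. We say that $a$ *releases* the set $R=A(s')\setminus A(s)$.

**THEOREM 5.2.** *For a simple persistent system with unit durations, the following are equivalent.*

(a) *The system is indexable at some $z$ with $0<|z|<1$.*

(b) *It is indexable at every $z\in(-1,1)$.*

(c) *The law of the set released by a move depends only on that move. That is, the available moves evolve as a branching bandit.*

PROOF. The calculation in Lemma 5.1 shows that (c) implies (b), and (b) implies (a). Assume (a), so that Assumption 2.2 holds at $z$.

Take distinct moves $a,c$, and let $C=\{c\}$. At a position which offers $a$ but not $c$,

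$$Q_ah_C=z\big(1-(1-z)\,\mathbf P(c\in R)\big).$$

By Assumption 2.2(2), the probability $\mathbf P(c\in R)$ is the same at all these positions.

Suppose that some position offers both $a$ and $c$. Make $c$ there. At the next position $a$ is available, by persistence, while $c$ can never be released, by simplicity. The common probability is therefore zero. We have proved:

> (∗) If two moves are available together at some position, then neither ever releases the other.

Now fix $a$. Let $D$ be a nonempty finite set such that $\mathbf P(D\subset R)>0$ at some position offering $a$. The members of $D$ are available together at some position, so by (∗) none releases another. Each of them can be released by $a$, so by (∗) none is ever available together with $a$. Thus every position offering $a$ is $D$-free.

For $C\subset D$, it follows that clearing $C$ after $a$ takes exactly $|R\cap C|$ moves. By Assumption 2.2(2), the quantity

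$$\mathbf E\big[z^{|R\cap C|}\big]=\sum_{F\subset C}(z-1)^{|F|}\,\mathbf P(F\subset R)$$

does not depend on the position. Möbius inversion over $C\subset D$ shows that $\mathbf P(D\subset R)$ does not depend on it either.

For every other nonempty finite $D$, this probability is zero at all positions offering $a$. These inclusion probabilities determine the law of $R$, which proves (c). ∎

**REMARK.** Suppose that finitely many arms with countable state spaces are pulled one at a time, with arbitrary dependence between them. Label a pull by the arm and its own past states, and let the position be the full history. This system is simple and persistent. Theorem 5.2 says that an index rule exists for all bounded rewards on these labels only if the next state of a pulled arm, given everything observed, depends on that arm's past alone. In this sense the independence in Gittins' theorem is necessary.

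**REMARK.** At the other extreme, let the positions be the members of a finite hereditary family of sets, and let a move add one element in unit time. Nothing is released, so (II) is automatic. For $0<|z|<1$, Assumption 2.2(1) says that all maximal extensions of a position within $C$ have equal size. By Theorem 3.1 and Lemma 4.1, the system is indexable exactly when the family is a matroid. This is a discounted form of the Rado–Edmonds theorem [7], and it holds for two players as well.

## 6. EXPLICIT VALUES FOR THREE GAMES

**Dynkin's game.** Let $\alpha=\beta^2\in(0,1)$ in (1.1), and take $z=-\beta$ and $m=0$. For each state $x$, introduce two moves of unit duration. The move $(x,1)$ releases $(x,2)$, and $(x,2)$ releases $(y,1)$ with probability $P(x,y)$. Put

$$r(x,1)=\psi(x)-\varphi(x),\qquad r(x,2)=\frac{\psi(x)-\alpha P\varphi(x)}{\beta}.$$

Consider the positions consisting of one move. Direct substitution shows that

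$$v(x,1)=V(x)-\varphi(x),\qquad v(x,2)=\frac{(\psi-\alpha PV)^+(x)}{\beta}$$

solve (1.2). Lemma 5.1 and Theorem 2.4 therefore give

$$V(x)=\varphi(x)+\int_0^\infty\big(1-\mathbb N_{C(\eta)}\mathbf 1_{B_{C(\eta)}}(x,1)\big)\,d\eta. \tag{6.1}$$

No closedness of the stopping regions is needed.

**Sharing a tree.** Two players alternately take the vertices of a weighted graph, keeping the set of taken vertices connected. Each wants as much weight as possible. This is game T of Cibulka, Kynčl, Mészáros, Stolař and Valtr, who ask for its complexity on trees [17, Problem 2].

**COROLLARY 6.1.** *On a tree with integer weights, the value of game T can be computed in polynomial time.*

PROOF. Let there be $n$ vertices, with weights of absolute value at most $W\ge1$. Take $z=-\beta$ with $1-\beta=1/(2Wn^2)$. Discounting changes the difference of the players' totals by at most $1/4$ in every play. The undiscounted value of this difference is thus obtained by rounding.

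Try each first vertex and root the tree there. Every vertex releases its children, so Corollary 2.5 and Lemma 5.1 apply. Here $w_j(a)=1-z^{n_j(a)}$, where $n_j(a)$ counts $a$ and the descendants joined to it through $C_j$.

When $b$ enters $C_j$, only its nearest proper ancestor $a$ outside $C_j$, if there is one, is affected. By (2.5),

$$n_{j+1}(a)=n_j(a)+n_j(b),\qquad r_{j+1}(a)=r_j(a)+z^{n_j(a)}r_j(b).$$

Hence each $r_j(a)$ is a polynomial in $z$ of degree less than $n$, whose coefficients are vertex weights. All indices have polynomial size. Playing out the index rule gives the value. ∎

This merging is the tree-scheduling procedure of Horn [18], run with a negative discount factor. For stacks it corresponds to the reductions in [13,14]. The deterministic tree case may be known informally.

**Selection with costly inspection.** Consider a finite matroid without loops. Its elements $e$ have independent values $X_e$ with finite supports, and inspection costs $c_e>0$. On his turn, a player may inspect elements, with public results. He then either selects an inspected element and passes the turn, or stops the game with $m=0$. The elements selected by the two players must together remain independent, and only elements which can still be added may be inspected. The payoff is the discounted difference of the players' net receipts.

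Define Weitzman's reservation value [8] and the capped value of [19] by

$$\mathbf E(X_e-\sigma_e)^+=c_e,\qquad \kappa_e=\min\{X_e,\sigma_e\}.$$

**COROLLARY 6.2.** *Let $z\in[-1,0)$. Give an uninspected element the number $\sigma_e$, and an inspected one the number $X_e$. For both players it is optimal to take an addable element with the largest positive number, inspecting it if it is uninspected and selecting it otherwise, and to stop if there is none. The value is*

$$\mathbf E\sum_{j\ge1}z^{\,j-1}\kappa_{(j)}^+, \tag{6.2}$$

*where $\kappa_{(1)}\ge\kappa_{(2)}\ge\cdots$ are the weights of a basis of maximum $\kappa$-weight.*

PROOF. The moves are the inspections, of duration $0$, and the selections $(e,x)$ of $e$ at value $x$, of duration $1$. Thus (F) holds.

Draw all values in advance and fix $C$. Call an unselected element $e$ *good* if $(e,X_e)\in C$ and either $e$ has been inspected or its inspection belongs to $C$. In every order, $\tau_C$ equals the rank of the good elements after contraction of the selected ones. This proves Assumption 2.2(1).

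The equality in Assumption 2.2(2) holds with

$$w_C(e,x)=1-z,\qquad w_C(\text{inspect }e)=(1-z)\,\mathbf P\big((e,X_e)\in C\big).$$

Lemma 4.1 supplies the inequality. Inspections have negative reward, so Theorem 2.3 applies.

By Lemma 2.2, the selection $(e,x)$ has $\Phi(\eta)=x-(1-z)\eta$, and hence index $x/(1-z)$. The inspection of $e$ then has

$$\Phi(\eta)=-c_e+\mathbf E\big(X_e-(1-z)\eta\big)^+,$$

and hence index $\sigma_e/(1-z)$. This is the stated rule.

Let $\rho(t)$ be the rank of $\{e;\ \kappa_e>t\}$. At the initial position, (2.8) becomes

$$\mathbf E\int_0^\infty\frac{1-z^{\rho(t)}}{1-z}\,dt.$$

Since $\rho(t)\ge j$ exactly when $\kappa_{(j)}>t$, this equals (6.2). ∎

The rule is the one found by Singla [9] for a single player. In the undiscounted game, (6.2) replaces his sum of capped values by their alternating sum.
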